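# NEARLY ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION FROM THE NULL SPACE: RECOVERY UP TO A CUBE-ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null space of a matrix determines whether it has an orthogonal nonnegative matrix factorization. This paper shows that the null space also yields, in polynomial time, nonnegative factors whose columns overlap. Let $A=BC^\top+E$, where $B$ has full column rank $r$, $C$ is nonnegative with unit columns, and $E$ is arbitrary. We first compute $C$ with squared error $O(\operatorname{tr}[(C^\top C)^3]-r+\|B^\dagger\|_2^2\|E\|_F^2)$, with an absolute constant. Suppose in addition that the smallest singular value of $C$ is bounded below, that each row has at most $t$ nonzero entries, and that on the support of each column the other columns have Frobenius norm $O(\sqrt t)$ and spectral norm at most a small multiple of $1/\sqrt t$. We then recover $C$ exactly when $E=0$, and with error $O(t^2\|B^\dagger\|_2\|E\|_F)$ for every $E$. Neither separability nor randomness is assumed. For evenly spread supports, $t$ may be of order $r^{1/3}$. Two different factorizations of one matrix show that this order cannot be improved.

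**Key words.** Nonnegative matrix factorization, null space, overlapping clusters, identifiability, exact recovery.

**MSC codes.** 15A23, 65F55, 90C25

## 1. Introduction.

Consider a data matrix

$$A=BC^\top+E,\qquad B\in\mathbb R^{m\times r},\quad C\in\mathbb R_+^{n\times r},\quad r<n, \tag{1.1}$$

where $B$ has full column rank, the columns of $C$ are scaled to unit length, and $E$ is noise. Nonnegative matrix factorization (NMF) asks for $B$ and $C$ when $B$ is also nonnegative; our results do not use the signs of $B$. NMF is NP-hard [21], and its solution is in general not unique. Orthogonal NMF (ONMF) adds the constraint $C^\top C=I$ and admits constant-factor approximation algorithms [9].

Chen, Li and Luo [10] proved that a nonnegative matrix $A$ has an ONMF if and only if some $Z\in\mathbb R^{n\times(n-r)}$ satisfies

$$AZ=0,\qquad Z^\top Z=I,\qquad ZZ^\top\le I \ \text{ entrywise}. \tag{1.2}$$

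They read off $C$ from the connected components of $K=I-ZZ^\top$. For noisy data, they showed that a global solution of their nonconvex model has error $O(\|B^\dagger\|_2\|E\|_F)$.

Exact orthogonality allows only one nonzero entry in each row of $C$, so it excludes every data point that is a mixture. In practice it is often replaced by a penalty [17]. This raises a question: how much overlap between the columns of $C$ can the null space resolve, and can it be resolved efficiently? A perturbation of (1.2) does not give the answer. In the examples of Section 4, the columns of $C$ are nearly orthogonal, but $C$ is far from every nonnegative matrix with orthonormal columns.

The known guarantees for overlapping factors rest on other assumptions. Separable NMF [3, 13, 18] needs a pure, or nearly pure, data point for each column of $B$. Ge and Zou [12] replace pure points by faces that contain many data points. The sufficiently scattered condition gives identifiability through a nonconvex determinant problem [11]. Kueng and Tropp [16] treat binary factors under an independence condition on entrywise products of columns, and the deterministic $\ell_1$ guarantee in [2] needs rows with a dominant entry. Dictionary learning algorithms [1, 4, 5, 6, 20] can tolerate more overlap than we do, but they make distributional assumptions on the coefficients.

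This paper answers the question with deterministic conditions on $C$ alone. It has three main results.

- For every factorization (1.1), a polynomial-time algorithm finds $C$, up to the order of its columns, with squared error
$$O\big(\operatorname{tr}[(C^\top C)^3]-r+\|B^\dagger\|_2^2\|E\|_F^2\big).$$
The constant is absolute (Theorem 2.4). In particular, if $E=0$ and $\|C^\top C-I\|_F=o(r^{1/3})$, the average error per column tends to zero.
- Suppose that $C$ has $t$-sparse rows, weakly overlapping supports, and smallest singular value bounded below (Assumption 3.1). Given these parameters, a polynomial-time algorithm recovers $C$ exactly when $E=0$. Its error is $O(t^2\|B^\dagger\|_2\|E\|_F)$ at every noise level (Theorem 3.2). The nonzero entries of $C$ may be arbitrarily small, and every data point may be a mixture of order $r^{1/3}$ columns of $B$.
- Both thresholds are sharp up to constants. Some matrices have two exact NMFs with almost orthogonal sets of columns, although $t$ and $\|C^\top C-I\|_F$ equal $(1+o(1))r^{1/3}$ for both (Theorem 4.2).

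To our knowledge, no polynomial-time recovery guarantee was known under these conditions. Several ingredients have earlier sources. Pan and Ng [19] replace $CC^\top$ by a symmetric nonnegative variable in a convex model. Detecting overlapping cliques through common neighbors goes back to Bose [7], and it is used for random supports in [1, 4]. Minimizing an $\ell_1$ norm over the row space is due to Spielman, Wang and Wright [20]. Here a trace identity takes the place of randomness, and a deflation scheme turns recovery of most columns into recovery of all columns.

Section 2 proves the approximate recovery theorem, and Section 3 proves exact recovery and the perturbation bound. Section 4 contains examples and the lower bound.

**Notation.** We write $\|\cdot\|$ for the Frobenius and Euclidean norms, and $\|\cdot\|_2$ for the spectral norm. The columns of $C$ are $c_1,\dots,c_r$, and $H=C^\top C-I$. We set $\operatorname{dist}(\hat C,C)=\min_\Pi\|\hat C\Pi-C\|$ over permutation matrices $\Pi$. Projectors are orthogonal, and $I_S$ is the projector onto the coordinates in $S$. The relation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$. Polynomial time means polynomially many arithmetic operations, spectral decompositions, and solutions of semidefinite-representable convex programs of polynomial size. These subproblems are taken to be solved exactly.

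## 2. Characterization of nearly orthogonal factors.

This section shows that an approximate null space determines every nearly orthogonal nonnegative factor. We measure the lack of orthogonality by

$$\Delta(C)=\operatorname{tr}[(C^\top C)^3]-r=3\|H\|^2+\operatorname{tr}H^3 .$$

The identity holds because $H$ has zero diagonal. Since $H\ge0$, both terms are nonnegative.

Given $A$, let $K=I-ZZ^\top$ be the projector onto $r$ leading right singular vectors. By the Eckart–Young theorem, $\|AZ\|\le\|E\|$. Hence $\|BC^\top Z\|\le2\|E\|$, and

$$\xi:=\|(I-K)C\|\le2\|B^\dagger\|_2\|E\|. \tag{2.1}$$

Our algorithms use $A$ only through $K$. In the analysis, $K$ may be any projector of rank $r$, and $\xi$ always denotes $\|(I-K)C\|$.

---

**Algorithm 2.1** Approximate recovery

**Input:** A projector $K$ of rank $r$.

1. Find a solution $X$ of the convex problem
$$\min\ F(X):=\|X-K\|^2+\sum_{k=1}^n(\lambda_k(X)-1)_+^3,\qquad\text{subject to}\quad X=X^\top\in\mathbb R_+^{n\times n}. \tag{2.2}$$
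2. For each ordered pair $(i,j)$ with $w_{ij}:=X_{ij}(X^2)_{ij}>0$, form the nonnegative unit vector
$$f_{ij}=\Big(\sqrt{X_{ik}X_{kj}/(X^2)_{ij}}\Big)_{k=1}^n .$$
3. Cluster the points $f_{ij}$, with weights $w_{ij}$, by a constant-factor approximation algorithm for $k$-means with $r$ centers chosen among the points. Repetitions are allowed. If there are no points, take arbitrary nonnegative unit vectors.

**Output:** The matrix $\hat C$ of centers.

---

In step 3 we use the fact that the weighted sum of squared distances to the nearest center can be minimized within an absolute constant factor in polynomial time [15]. Moving each center to its nearest data point loses at most a further factor $4$.

Fix any $C\in\mathbb R^{n\times r}_+$ with unit columns, and put $\theta=\Delta(C)+\xi^2$. The *owner* $a(i,j)$ of a pair $(i,j)$ is the smallest index $a$ that maximizes $C_{ia}C_{ja}$. Let $X_a$ agree with $X$ on the pairs owned by $a$ and vanish elsewhere. The matrices $X_a$ are symmetric and nonnegative, have disjoint supports, and sum to $X$. Set $d_a=\|X_a-c_ac_a^\top\|$.

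**LEMMA 2.1.** *We have $F(X)\le2\theta$ and $\sum_ad_a^2\le17\theta$.*

*Proof.* Expanding the square gives $\|CC^\top-K\|^2=\|H\|^2+2\xi^2$. The eigenvalues of $H$ are at least $-1$, so

$$\sum_k(\lambda_k(CC^\top)-1)_+^3=\sum_k\lambda_k(H)_+^3\le\operatorname{tr}H^3+\|H\|^2 .$$

Thus $F(X)\le F(CC^\top)\le2\theta$, which also gives $\|X-CC^\top\|^2\le8\theta$.

For a pair $(i,j)$, let $z_a=C_{ia}C_{ja}$, let $z_*$ be the term of the owner, and let $y_{ij}$ be the sum of the other terms. Since $z_a^2\le z_az_*$, we have $y_{ij}^2\le\sum_{a\ne b}z_az_b$. Summing over pairs yields $\sum y_{ij}^2\le\|H\|^2$. The contribution of $(i,j)$ to $\sum_ad_a^2$ is at most

$$(X_{ij}-z_*)^2+y_{ij}^2\le2(X-CC^\top)_{ij}^2+3y_{ij}^2 .$$

Hence $\sum_ad_a^2\le16\theta+3\|H\|^2\le17\theta$. ∎

Let $\mathcal A=\{a: d_a\le1/20\}$, so that $r-|\mathcal A|\lesssim\theta$. Give the triangle $(i,j,k)$ the weight $\tau(i,j,k)=X_{ij}X_{jk}X_{ki}$, and define $\tau_a$ from $X_a$ in the same way. The next lemma shows that almost all the weight lies on triangles whose three sides have the same owner.

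**LEMMA 2.2.** *We have $D:=\operatorname{tr}X^3-\sum_{a\in\mathcal A}\operatorname{tr}X_a^3\lesssim\theta$. Moreover, $\operatorname{tr}X_a^3\ge3/4$ for $a\in\mathcal A$.*

*Proof.* Consider

$$\psi(x)=x^3-\tfrac32x^2=-\tfrac12+\tfrac32(x-1)^2+(x-1)^3 .$$

Since $\operatorname{tr}X^2=\sum_a\operatorname{tr}X_a^2$, we have

$$D=\operatorname{tr}\psi(X)-\sum_{a\in\mathcal A}\operatorname{tr}\psi(X_a)+\tfrac32\sum_{a\notin\mathcal A}\|X_a\|^2 . \tag{2.3}$$

We use the Hoffman–Wielandt inequality [14]: the ordered eigenvalue vectors of two symmetric matrices differ by at most their Frobenius distance. For the decreasing eigenvalues $\lambda_k$ of $X$, it gives

$$\sum_{k\le r}(\lambda_k-1)^2+\sum_{k>r}\lambda_k^2\le\|X-K\|^2 .$$

For $k\le r$, use the second expression for $\psi$. For $k>r$, use $\psi(x)\le\frac32x^2+(x-1)_+^3$, which holds for $x\le1$ because $\psi(x)\le 0$, and for $x>1$ by the second expression. We obtain $\operatorname{tr}\psi(X)\le-r/2+\frac32F(X)$.

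Let $a\in\mathcal A$. The largest eigenvalue of $X_a$ is at least $19/20$, and the squares of the others sum to at most $d_a^2$. This gives $\operatorname{tr}X_a^3\ge3/4$. Since $\psi\ge-\frac12$ on $[0,\infty)$ and $\psi(x)\ge-\frac52x^2$ on $[-1,1]$, it also gives $\operatorname{tr}\psi(X_a)\ge-\frac12-\frac52d_a^2$.

For $a\notin\mathcal A$, we have $\|X_a\|\le1+d_a\le21d_a$. Substituting these bounds into (2.3) yields $D\lesssim F(X)+\sum_ad_a^2\lesssim\theta$. ∎

**LEMMA 2.3.** *We have $\sum_{i,j}w_{ij}\|f_{ij}-c_{a(i,j)}\|^2\lesssim\theta$.*

*Proof.* Fix $a\in\mathcal A$, and write $Y=X_a$ and $Q=c_ac_a^\top$. We first show that

$$\sum_{i,j,k}\Big(\sqrt{\tau_a(i,j,k)}-C_{ia}C_{ja}C_{ka}\Big)^2\le36d_a^2 . \tag{2.4}$$

Note that $C_{ia}C_{ja}C_{ka}=\sqrt{Q_{ij}Q_{jk}Q_{ki}}$. Replace the three factors of $\sqrt{\tau_a}$ one at a time. Each of the three differences has squared norm

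$$\sum_{i,j}\big(\sqrt{Y_{ij}}-\sqrt{Q_{ij}}\big)^2(UV)_{ij},\qquad U,V\in\{Y,Q\}.$$

Since $Q^2=Q$, we have $\|UV-Q\|\le2d_a+d_a^2\le3d_a$. For $y,q\ge0$,

$$(\sqrt y-\sqrt q)^2q\le(y-q)^2,\qquad(\sqrt y-\sqrt q)^2\le|y-q|.$$

Writing $UV=Q+(UV-Q)$ bounds each squared norm by $d_a^2+3d_a^2$. The triangle inequality gives (2.4).

For nonnegative unit vectors $f,c$ and any real $\alpha$, we have $\|f-c\|^2\le2(1-\langle f,c\rangle^2)\le2\|f-\alpha c\|^2$. Also, $\sqrt{w_{ij}}f_{ij}=\sqrt{\tau(i,j,\cdot)}$. Therefore a pair owned by $a$ satisfies

$$w_{ij}\|f_{ij}-c_a\|^2\le2\sum_k\Big(\sqrt{\tau(i,j,k)}-C_{ia}C_{ja}C_{ka}\Big)^2 .$$

Each value of $\tau_a$ equals either $\tau$ or $0$, so $(\sqrt\tau-\sqrt{\tau_a})^2=\tau-\tau_a$. By (2.4), the pairs owned by $a$ contribute at most

$$144d_a^2+4\sum_{a(i,j)=a}\ \sum_k(\tau-\tau_a)(i,j,k).$$

A pair whose owner is outside $\mathcal A$ contributes at most $2w_{ij}=2\sum_k\tau(i,j,k)$. The total is at most $144\sum_ad_a^2+4D\lesssim\theta$. ∎

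**THEOREM 2.4.** *Let $K$ be a projector of rank $r$, and let $\hat C$ be the output of Algorithm 2.1. For every $C\in\mathbb R_+^{n\times r}$ with unit columns,*

$$\operatorname{dist}(\hat C,C)^2\lesssim\Delta(C)+\|(I-K)C\|^2 . \tag{2.5}$$

*In particular, if $K$ is obtained from (1.1) and $B$ has full column rank, then*

$$\operatorname{dist}(\hat C,C)^2\lesssim\Delta(C)+\|B^\dagger\|_2^2\|E\|^2 .$$

*Proof.* By Lemma 2.3, the centers $c_1,\dots,c_r$ have clustering cost $O(\theta)$, and so do the computed centers. Let $\rho(y)$ be the distance from $y$ to the nearest computed center. The pairs owned by $a\in\mathcal A$ have total weight at least $\operatorname{tr}X_a^3\ge3/4$. Hence

$$\tfrac34\sum_{a\in\mathcal A}\rho(c_a)^2\le2\sum_{i,j}w_{ij}\big(\|f_{ij}-c_{a(i,j)}\|^2+\rho(f_{ij})^2\big)\lesssim\theta .$$

Discard an index $a$ if $a\notin\mathcal A$, if $\rho(c_a)\ge1/2$, or if $H_{ab}>1/2$ for some $b$. This discards $O(\theta)$ indices. The remaining columns are at mutual distance at least $1$, so their nearest centers are distinct. Match them to these centers, and match the discarded columns arbitrarily at a cost of at most $2$ each. This proves (2.5). The last statement follows from (2.1). ∎

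*Remark 2.5.* We have $\Delta(C)\le3\|H\|^2+\|H\|^3$. Thus $\|H\|=o(r^{1/3})$ implies $\Delta(C)=o(r)$, whereas $\|C\|^2=r$. When $H=0$, Theorem 2.4 attains in polynomial time the order of the error bound in [10, Theorem 2.4].

**Example 2.1.** The term $\Delta(C)$ cannot be removed. Let $r$ be even and $0<\phi<\pi/4$. Let $U$ be block diagonal with $r/2$ blocks $\left[\begin{smallmatrix}\cos\phi&\sin\phi\\ \sin\phi&\cos\phi\end{smallmatrix}\right]$. The matrix $A=[U,\,0]$ has the exact factorizations $U\,[I,\,0]$ and $I\,[U,\,0]$. Their right factors have $\Delta=0$ and $\Delta=3r\sin^22\phi$, respectively, and are at squared distance $2r(1-\cos\phi)\ge\frac1{12}\cdot 3r\sin^22\phi$.

## 3. An algorithm for exact recovery.

Example 2.1 shows that near orthogonality alone does not permit exact recovery. We therefore add a condition on the supports. Let $S_a$ be the support of $c_a$, and let $C_{-a}$ be $C$ without column $a$. Throughout, $\varepsilon_0>0$ is a sufficiently small absolute constant.

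**ASSUMPTION 3.1.** *The matrix $C\in\mathbb R_+^{n\times r}$ has unit columns, and there are $t\ge1$, $\mu\ge0$ and $0<\sigma\le1$ such that:*

*(i) each row of $C$ has at most $t$ nonzero entries, and $\|I_{S_a}C\|^2\le t$ for every $a$;*

*(ii) $\|I_{S_a}C_{-a}\|_2\le\mu$ for every $a$;*

*(iii) $\sigma_{\min}(C)\ge\sigma$ and $\sqrt t\,\mu\le\varepsilon_0\sigma^3$.*

ONMF is the case $t=\sigma=1$, $\mu=0$. Section 4 gives a sufficient condition in terms of the sizes of the intersections $S_a\cap S_b$.

Set

$$L=\frac{2\sqrt t}{\sigma},\qquad\beta=\frac1{200},\qquad\kappa=\frac{\beta^2}{4L},\qquad\omega_x=\|Ke_x\|,\qquad\|v\|_\omega=\sum_x\omega_x|v_x|,$$

where $e_x$ is the $x$th coordinate vector. The algorithm uses three operations.

(a) *Support estimate.* For a nonnegative unit vector $g$, let

$$T(g)=\Big\{x:\ \sum_{i:\,K_{xi}>\kappa\omega_xg_i}g_i^2>\tfrac12\Big\}.$$

(b) *Test.* Let $s_1\ge s_2$ be the two largest singular values of $I_TK$. The set $T$ *passes* if

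$$\|I_TK\|\le L,\qquad s_1\ge1-\beta^2,\qquad s_2\le\beta^2 .$$

In that case, let $h=h(T)$ be a leading unit left singular vector. It is supported on $T$. Since $I_TK=h(Kh)^\top+(I-hh^\top)I_TK$, we have

$$I_TKh=s_1^2h,\qquad\|(I-K)h\|^2=1-s_1^2\le2\beta^2,\qquad\|I_TK-hh^\top\|_2\le2\beta . \tag{3.1}$$

(c) *Refinement.* For a nonnegative unit vector $g$, let $\mathcal R(g)=v/\|v\|$, where $v$ solves

$$\min\ \Phi(v):=\|v\|_\omega+8L\|(I-K)v\|,\qquad\text{subject to}\quad v\ge0,\ \ \langle I_{T(g)}g,v\rangle=1. \tag{3.2}$$

The triangle inequality gives $\|Kv\|\le\|v\|_\omega$. Hence $\Phi(v)\ge\|v\|$, and (3.2) has a solution whenever it is feasible.

---

**Algorithm 3.1** Exact recovery by deflation

**Input:** A projector $K$ of rank $r$, and the parameters $t,\sigma$.

1. Set $K'=K$.
2. If $K'=0$, stop. Otherwise apply Algorithm 2.1 to $K'$, and call the output columns *candidates*.
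3. Search for a candidate $g$ such that $T(g)$ passes and, with $h=h(T(g))$, the vector $v=\mathcal R(|h|)$ exists and satisfies $|\langle K'v,h\rangle|\ge3/4$. Here $|h|$ is taken entrywise. If there is no such candidate, stop.
4. Accept $v$. Set $p=K'v/\|K'v\|$, replace $K'$ by $K'-pp^\top$, and return to step 2.

**Output:** The matrix $\hat C$ of accepted vectors, completed to $r$ columns by arbitrary nonnegative unit vectors.

---

Operations (a)–(c) always use the original $K$. Each acceptance lowers the rank of $K'$ by one, so the algorithm runs in polynomial time.

**THEOREM 3.2.** *Let $A=BC^\top+E$, where $B$ has full column rank and $C$ satisfies Assumption 3.1. Apply Algorithm 3.1 to the projector onto $r$ leading right singular vectors of $A$. Then the following statements hold.*

*(i) For every $E$,*

$$\operatorname{dist}(\hat C,C)\lesssim t^2\sigma^{-4}\|B^\dagger\|_2\|E\|.$$

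*(ii) If $t^2\sigma^{-4}\|B^\dagger\|_2\|E\|$ is below a suitable absolute constant, then*

$$\operatorname{dist}(\hat C,C)\le400\sqrt t\,\sigma^{-1}\|B^\dagger\|_2\|E\|.$$

*(iii) If $E=0$, then $\hat C=C$ and $A\hat C(\hat C^\top\hat C)^{-1}=B$, up to a common permutation of columns.*

In the proofs, implied constants do not depend on $\varepsilon_0$ until it is fixed in Section 3.3.

### 3.1. Refinement of one column.

Let $P$ be the projector onto the range of $C$.

**LEMMA 3.3.** *Under Assumption 3.1, $\|C\|_2^2\le t$, and each row of $H$ has norm at most $\mu$. Moreover, for all $x$ and $a$,*

$$\|C^\top e_x\|^2\le2P_{xx},\qquad\|I_{S_a}P\|\le L/2,\qquad\|I_{S_a}(P-c_ac_a^\top)\|_2\le\mu/\sigma .$$

*Proof.* The first claim follows from $(Cy)_x^2\le t\sum_aC_{xa}^2y_a^2$. The second follows from $C_{-a}^\top c_a=(I_{S_a}C_{-a})^\top c_a$.

The vector $y=C^\top e_x$ has at most $t$ nonzero entries. The corresponding principal submatrix of $H$ has norm at most $\sqrt t\mu\le1$, so $\|Cy\|^2\le2\|y\|^2$. Thus $\|y\|^2=\langle Pe_x,Cy\rangle\le\sqrt{2P_{xx}}\,\|y\|$.

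Next, $\|I_{S_a}P\|=\|I_{S_a}CC^\dagger\|\le\sqrt t/\sigma$.

Finally, let $u=Cy$ be a unit vector orthogonal to $c_a$. Then $\|y\|\le1/\sigma$, and $I_{S_a}u$ is also orthogonal to $c_a$. Hence $I_{S_a}u=(I-c_ac_a^\top)I_{S_a}C_{-a}y_{-a}$, which has norm at most $\mu/\sigma$. ∎

We now distribute the noise among the columns. Put

$$\xi_a=\|(I-K)c_a\|,\qquad\zeta_a=\|I_{S_a}(K-P)\|.$$

Since $(I-K)c_a=(P-K)I_{S_a}c_a$, we have $\xi_a\le\zeta_a$. The projectors $K$ and $P$ have the same rank, so

$$\|K-P\|^2=2\|(I-K)P\|^2\le2\xi^2/\sigma^2,\qquad\sum_a\zeta_a^2\le t\|K-P\|^2 . \tag{3.3}$$

Call column $a$ *clean* if $\zeta_a\le\varepsilon_0/L^2$. By (3.3), the number $N_u$ of unclean columns satisfies

$$N_u\le32\,\varepsilon_0^{-2}t^3\sigma^{-6}\xi^2 . \tag{3.4}$$

Let $\delta=\mu/\sigma+3\varepsilon_0/L^2$. Then $L\delta\le4\varepsilon_0\sigma$, and in particular $\delta\le\kappa/4$. For a clean column, Lemma 3.3 gives

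$$\|I_{S_a}K\|\le L/2+\varepsilon_0,\qquad\|I_{S_a}(K-c_ac_a^\top)\|_2\le\mu/\sigma+\zeta_a\le\delta . \tag{3.5}$$

For such a column we also set $\eta_a=\delta+4\xi_a/\kappa$, and note that $L\eta_a\lesssim\varepsilon_0$.

**LEMMA 3.4.** *Let $c=c_a$ be clean, with support $S$. Let $g$ be a nonnegative unit vector with $\|g-c\|\le1/4$, and let $T=T(g)$. Then*

$$\|I_{T\setminus S}K\|\le4\xi_a/\kappa,\qquad\|I_{S\setminus T}c\|\le3\kappa L+4\xi_a\le\beta^2 . \tag{3.6}$$

*Moreover, $T$ passes, and one of $\pm h(T)$ is within $1/40$ of $c$.*

*Proof.* Give index $i$ the weight $g_i^2$, and write $c(i)$ for the entries of $c$. The indices with $c(i)<g_i/2$ have total weight at most $4\|g-c\|^2\le1/4$.

Let $R=(K-cc^\top)I_S$, and let $\rho_x$ be the norm of its row $x$. We have $R=KR-(I-K)cc^\top$ and $\|R\|_2\le\delta$. Therefore

$$\rho_x\le\delta\omega_x+\nu_x,\qquad\text{where }\ \nu_x=|((I-K)c)_x|,\quad\sum_x\nu_x^2=\xi_a^2 .$$

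For fixed $x$, the indices with $|R_{xi}|>2\rho_xg_i$ have weight less than $1/4$. Hence the indices satisfying

$$c(i)\ge g_i/2>0,\qquad|K_{xi}-c(x)c(i)|\le2\rho_xg_i \tag{3.7}$$

have weight greater than $1/2$.

If $x\in T\setminus S$, some $i$ satisfies both (3.7) and $K_{xi}>\kappa\omega_xg_i$. Then $\kappa\omega_x<2\rho_x$, which gives $\omega_x\le4\nu_x/\kappa$.

If $x\in S\setminus T$, some $i$ satisfies both (3.7) and $K_{xi}\le\kappa\omega_xg_i$. Then $c(x)\le2\kappa\omega_x+4\rho_x\le3\kappa\omega_x+4\nu_x$. Taking Euclidean norms over $x$ in these two bounds proves (3.6).

Now write

$$I_TK-cc^\top=-I_{S\setminus T}cc^\top+I_{T\cap S}(K-cc^\top)+I_{T\setminus S}K .$$

Its spectral norm is at most $\frac34\beta^2+4\xi_a+\eta_a\le\beta^2$. Thus $s_1\ge1-\beta^2$ and $s_2\le\beta^2$. Also $\|I_TK\|\le L/2+\varepsilon_0+\eta_a\le L$, so $T$ passes. By (3.1), $\|hh^\top-cc^\top\|_2\le3\beta$. Hence one of $\pm h$ is within $3\sqrt2\beta\le1/40$ of $c$. ∎

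**LEMMA 3.5.** *Under the hypotheses of Lemma 3.4, $\mathcal R(g)$ exists and*

$$\|\mathcal R(g)-c\|\le100L\xi_a\le1/100 .$$

*Proof.* Let $\hat g=I_Tg$. By (3.6), $\langle\hat g,c\rangle\ge31/32-\beta^2\ge1/2$. Thus $\alpha_0c$ is feasible for (3.2), where $\alpha_0=1/\langle\hat g,c\rangle\le2$.

Write a solution as $v=\alpha c+u$ with $u\perp c$, and put $y=\|(I-K)u\|$. From (3.5) and (3.6),

$$\|I_Su\|\le\delta\|u\|+y,\qquad\|I_{T\setminus S}u\|\le(4\xi_a/\kappa)\|u\|+y .$$

The equality constraint then gives

$$|\alpha-\alpha_0|=\alpha_0|\langle\hat g,u\rangle|\le2\eta_a\|u\|+4y .$$

For a vector $z$ supported on $S$, the Cauchy–Schwarz inequality gives $\|z\|_\omega\le L\|z\|$. Also, $\|u\|_\omega\ge\|Ku\|\ge\|u\|-y$. Splitting $v$ over $S$ and its complement, we obtain

$$\begin{aligned}
\|v\|_\omega&\ge\alpha_0\|c\|_\omega-L|\alpha-\alpha_0|+\|u\|_\omega-2L\|I_Su\|\\
&\ge\alpha_0\|c\|_\omega+(1-4L\eta_a)\|u\|-(1+6L)y .
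\end{aligned}$$

In addition, $\|(I-K)v\|\ge y-(\alpha_0+2\eta_a\|u\|+4y)\xi_a$. Consequently,

$$\begin{aligned}
0\ge\Phi(v)-\Phi(\alpha_0c)&\ge(1-4L\eta_a-16L\eta_a\xi_a)\|u\|+(2L-1-32L\xi_a)y-16L\alpha_0\xi_a\\
&\ge\tfrac12\|u\|-32L\xi_a .
\end{aligned}$$

Hence $\|u\|\le64L\xi_a$. The constraints imply $\|v\|\ge1$ and $\alpha\ge0$, so $\|v/\|v\|-c\|\le\sqrt2\|u\|\le100L\xi_a$. The last quantity is at most $1/100$ because $c$ is clean. ∎

### 3.2. Sets that pass the test.

Some candidates may be far from every column of $C$. The next lemma confines the vectors that can mislead the algorithm to a subspace whose dimension is controlled by the noise. This subspace is zero when $\xi=0$.

**LEMMA 3.6.** *There is a subspace $W$ with $\dim W\lesssim\varepsilon_0^{-2}t^3\sigma^{-8}\xi^2$ such that, whenever $T$ passes, $h=h(T)$ satisfies at least one of the following:*

*(i) $|h|$ is within $1/4$ of a clean column;*

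*(ii) $h$ is within $1/4$ of $W$.*

*Proof.* Let $G=\{x:P_{xx}\le4K_{xx}\}$. Define $\bar C$ by $\bar c_b=I_Gc_b$ for clean $b$, and $\bar c_b=0$ otherwise. For $x\notin G$,

$$C_{xb}\le\sqrt{P_{xx}}\le2\big(\sqrt{P_{xx}}-\sqrt{K_{xx}}\big)\le2\|(K-P)e_x\|.$$

Thus $\|\bar c_b-c_b\|\le2\zeta_b$ for clean $b$. Put

$$M=\begin{bmatrix}\bar C^\top/\sigma\\ I-K\end{bmatrix},\qquad M_0=\begin{bmatrix}C^\top/\sigma\\ I-P\end{bmatrix}.$$

Let $W$ be spanned by the right singular vectors of $M$ with singular value below $1/2$. Since $\|M_0z\|\ge\|z\|$ for all $z$, each unit vector $z\in W$ satisfies $\|(M-M_0)z\|\ge1/2$. Hence

$$\dim W\le4\|M-M_0\|^2\le4\sigma^{-2}\Big(N_u+4\sum_b\zeta_b^2\Big)+4\|K-P\|^2 .$$

The dimension bound follows from (3.3) and (3.4).

Now let $T$ pass. For clean $b$, set $z_b=|\langle h,\bar c_b\rangle|$ and $q_b=\|I_T\bar c_b\|$. By (3.1) and (3.5),

$$s_1^2z_b=|\langle I_{S_b}Kh,I_T\bar c_b\rangle|\le\big(|\langle h,c_b\rangle|+\mu/\sigma+\zeta_b\big)q_b\le(z_b+\delta)q_b, \tag{3.8}$$

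$$q_b\le\|I_TKc_b\|+\xi_b\le|\langle h,c_b\rangle|+2\beta+\zeta_b\le z_b+3\beta . \tag{3.9}$$

*Case 1: $q_b>1/2$ for some clean $b$.* Then $z_b>1/4$ by (3.9), and (3.8) gives $q_b\ge s_1^2/(1+4\delta)\ge1-\beta$. Using (3.9) again, $\langle|h|,c_b\rangle\ge z_b\ge1-4\beta$. Thus $\||h|-c_b\|^2\le8\beta<1/16$, and (i) holds.

*Case 2: $q_b\le1/2$ for every clean $b$.* Then (3.8) gives $z_b\le3\delta q_b$. By Lemma 3.3 and the test,

$$\sum_bq_b^2\le\sum_{x\in T\cap G}\|C^\top e_x\|^2\le8\sum_{x\in T}K_{xx}\le8L^2 .$$

Hence $\|\bar C^\top h\|\le9L\delta\le36\varepsilon_0\sigma$. Together with (3.1), this gives $\|Mh\|\le1/8$. The distance from $h$ to $W$ is at most $2\|Mh\|$, so (ii) holds. ∎

### 3.3. Proof of Theorem 3.2.

Call an acceptance *correct* if its vector $h$ satisfies Lemma 3.6(i), and *spurious* otherwise. Let $N_s$ be the number of spurious acceptances.

The vectors $p$ in step 4 are orthonormal, and each satisfies $|\langle p,h\rangle|\ge3/4$. For a spurious acceptance, $h$ is within $1/4$ of $W$, so the projection of $p$ onto $W$ has norm at least $1/2$. Therefore

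$$N_s\le4\dim W\lesssim\varepsilon_0^{-2}t^3\sigma^{-8}\xi^2 . \tag{3.10}$$

By Lemma 3.5, a correct acceptance produces a vector $v_a$ with $\|v_a-c_a\|\le100L\xi_a$ for a clean column $a$. From then on $K'v_a=0$. Any later vector $v$ for the same column has $\|K'v\|\le1/50$ and is rejected. Thus the correct acceptances correspond bijectively to a set $J$ of columns.

Let $K'$ now denote the final projector, of rank $r'=r-|J|-N_s$. We have

$$\operatorname{dist}(\hat C,C)^2\le(100L\xi)^2+2(N_s+r'). \tag{3.11}$$

It remains to bound $r'$. Assume $r'>0$, and let $C'$ consist of any $r'$ columns of $C$ outside $J$. We will apply Theorem 2.4 to $K'$ and $C'$.

Let $H'=C'^\top C'-I$. By Lemma 3.3, $\|H'\|^2\le\mu^2r'$ and $\lambda_{\max}(H')\le t$. Hence

$$\Delta(C')\le(3+t)\mu^2r'\le4\varepsilon_0^2r' .$$

Let $Q=K-K'$, which is a projector of rank $|J|+N_s$. Let $P_J$ project onto the span of the columns in $J$. For $a\in J$,

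$$\|(I-Q)c_a\|\le\xi_a+\|K'(c_a-v_a)\|\le101L\xi_a .$$

Comparing the ranks of $Q$ and $P_J$, we get

$$\|Q(I-P_J)\|^2=N_s+\|(I-Q)P_J\|^2\le N_s+(101L\xi/\sigma)^2 .$$

For $b\notin J$, Lemma 3.3 gives $\|P_Jc_b\|\le\mu/\sigma\le\varepsilon_0$. Now use $\|C'\|_2^2\le t$ in the decomposition

$$(I-K')C'=(I-K)C'+QP_JC'+Q(I-P_J)C' .$$

It follows that

$$\theta':=\Delta(C')+\|(I-K')C'\|^2\lesssim\varepsilon_0^2r'+tN_s+t^2\sigma^{-4}\xi^2 . \tag{3.12}$$

Suppose that a column $c$ of $C'$ is clean, is within $1/4$ of a candidate $g$ of the last round, and satisfies $\|(I-K')c\|\le1/10$. By Lemma 3.4, $T(g)$ passes and one of $\pm h$ is within $1/40$ of $c$. Since $c\ge0$, so is $|h|$. By Lemma 3.5, $v=\mathcal R(|h|)$ is within $1/100$ of $c$. Therefore

$$|\langle K'v,h\rangle|\ge\|K'c\|^2-\tfrac1{40}-\tfrac1{100}>\tfrac34 ,$$

and the algorithm would not have stopped.

Every column of $C'$ thus fails one of these three conditions. By Theorem 2.4, only $O(\theta')$ columns fail the second. At most $100\theta'$ fail the third. From (3.12),

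$$r'\lesssim N_u+\varepsilon_0^2r'+tN_s+t^2\sigma^{-4}\xi^2 .$$

Fix $\varepsilon_0$ small enough for the preceding estimates and for the second term to be absorbed on the left. Then (3.4) and (3.10) give

$$N_s+r'\lesssim t^4\sigma^{-8}\xi^2 . \tag{3.13}$$

Statement (i) follows from (3.11), (3.13) and (2.1). Under the hypothesis of (ii), the integer $N_s+r'$ is less than $1$ and so vanishes. Then (3.11) and (2.1) give (ii). Setting $E=0$ gives (iii). ∎

*Remark 3.7.* When $E=0$, the algorithm sees only the null space of $A$. For given $t$ and $\sigma$, a matrix of rank $r$ therefore has at most one factorization satisfying Assumption 3.1, up to permutation. Whether one exists can be decided in polynomial time by running Algorithm 3.1 and checking its output.

## 4. Examples and sharpness.

We first express Assumption 3.1 through intersections of supports. We then show that the results of Sections 2 and 3 reach the limit of identifiability.

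### 4.1. Evenly spread supports.

**COROLLARY 4.1.** *Let $C\ge0$ have unit columns and $\sigma_{\min}(C)\ge\sigma>0$. Suppose that its nonzero entries are within a factor $\vartheta$ of one another, that each row has at most $k$ nonzero entries, and that $|S_a\cap S_b|\le\gamma|S_b|$ for $a\ne b$. If*

$$k^2\gamma\le\varepsilon_0^2\sigma^6\vartheta^{-4},$$

*then Assumption 3.1 holds with $t=\vartheta^2k$.*

*Proof.* For $x\in S_a$, we have $\|C^\top e_x\|^2\le k\vartheta^2C_{xa}^2$. Hence $\|I_{S_a}C\|^2\le t$. For $b\ne a$, we have $\|I_{S_a}c_b\|^2\le\vartheta^2\gamma$. The Cauchy–Schwarz inequality in each row gives $\|I_{S_a}C_{-a}y\|^2\le k\vartheta^2\gamma\|y\|^2$. Take $\mu^2=k\vartheta^2\gamma$. ∎

When the supports are evenly spread, $\gamma=O(k/r)$. For fixed $\sigma$ and $\vartheta$, the corollary then allows $k$ of order $r^{1/3}$.

For example, let $C$ be the column-normalized incidence matrix of any 2-design on $r$ points with blocks of size $k\ge2$. Then $\vartheta=1$, $\gamma=(k-1)/(r-1)$ and $\sigma^2=1-\gamma$. Every data point is an equal mixture of $k$ columns of $B$, so none is nearly pure. The squared distance from $C$ to any nonnegative matrix with orthonormal columns is at least $(1-1/k)r$.

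### 4.2. Two factorizations with the same null space.

The next construction uses the two classical families of maximal sets of pairwise intersecting lines in projective 3-space [8, Section 9.3].

**THEOREM 4.2.** *Let $q$ be a prime power, $s=q^2+q+1$ and $r=qs+1$. There is a nonnegative matrix $A=CC^\top=C'C'^\top$ of rank $r$, where $C$ and $C'$ are nonnegative with $r$ unit columns, and*

$$\operatorname{dist}(C,C')^2\ge2r(1-1/q).$$

*Both factors satisfy Assumption 3.1(i) and (ii) with $t=q+1$ and $\mu^2=q/s$, and have $\sigma_{\min}^2=1-1/s$. As $q\to\infty$, both satisfy*

$$t\sim\|H\|\sim r^{1/3},\qquad\Delta\sim r,\qquad\sqrt t\,\mu/\sigma_{\min}^3\to1 .$$

*Proof.* Projective 3-space over the field with $q$ elements has $r$ points and $r$ planes. Index the rows by its lines. Let $\sqrt s\,C$ be the line–point incidence matrix, and let $\sqrt s\,C'$ be the line–plane incidence matrix. Each point lies on $s$ lines and each plane contains $s$ lines, so all columns have unit length.

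A line contains $q+1$ points and lies in $q+1$ planes. Two distinct lines share a point if and only if they share a plane, and then both are unique. Hence $CC^\top=C'C'^\top$.

Two points lie on exactly one common line, and two planes contain exactly one common line. Thus both Gram matrices have off-diagonal entries $1/s$. Their eigenvalues are $q+1$, once, and $1-1/s$, with multiplicity $r-1$. This gives the rank, $\sigma_{\min}$, and the asymptotics of $\|H\|$ and $\Delta$.

For either factor, the rows in the support of a column number $s$, and each has squared norm $(q+1)/s$. After that column is deleted, these rows have disjoint supports and squared norm $q/s$. This gives $t$ and $\mu$.

Finally, at most $q+1$ lines pass through a given point and lie in a given plane. Every entry of $C^\top C'$ is therefore at most $(q+1)/s<1/q$, which proves the distance bound. ∎

No algorithm, whatever its running time, can return a matrix close to both factors. Hence Theorem 3.2 would be false for any $\varepsilon_0>1$, and the order $r^{1/3}$ in Remark 2.5 and Section 4.1 is optimal. The third power in $\Delta$ is also necessary: in this example, $\sum_k|\lambda_k(H)|^p=o(r)$ for every fixed $2\le p<3$.

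## 5. Conclusions.

When $B$ has full column rank, the null space of $BC^\top$ determines a nonnegative factor $C$ up to squared error $O(\operatorname{tr}[(C^\top C)^3]-r)$. Under Assumption 3.1, it determines $C$ exactly. In both cases the factor can be computed in polynomial time, with a perturbation bound that holds at every noise level and has no explicit dependence on $m$, $n$ or $r$. For evenly spread supports, this extends null-space recovery from one component per data point to order $r^{1/3}$ components, which is the worst-case limit.

We have not optimized the constants or tested the algorithms numerically. The best dependence on $t$ in Theorem 3.2(i), and the case of a rank-deficient $B$, are left open.
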